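# Causes for Datalog Query Answers: A Direct Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi and Salimi proved that deciding whether a tuple is an actual cause for a Boolean Datalog query is NP-complete in data: the problem is in NP for every fixed program, and NP-hard for some. We prove this by a single short reduction from CNF satisfiability. The program has four rules. The database lists the literal occurrences of the formula and one further tuple, all endogenous. Variants of the reduction give NP-hardness in three other settings: reachability in acyclic graphs with exogenous edges, view-conditioned causality for a fixed conjunctive query with exogenous tuples, and causality for a fixed conjunctive query under one cyclic inclusion dependency.

## 1. Introduction

A user who receives an unexpected answer from a database may want to know which tuples are to blame. *Query-answer causality* (QA-causality), introduced by Meliou et al. [13], makes this question precise. A tuple is an *actual cause* if, possibly after some other tuples have been deleted, its own deletion turns the answer into a non-answer.

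For a fixed conjunctive query, causes can be recognized in polynomial time [13]. Bertossi and Salimi [2, Prop. 7] showed that for Datalog queries the problem becomes NP-complete in data. We take this to be the main theorem of their paper. Membership in NP is immediate, and we know of two earlier routes to hardness.

The route in [2] starts from the NP-hardness of relevance in propositional Horn abduction, quoted from [10]. It normalizes the Horn rules, simulates them with a non-linear Datalog program, and then translates relevant hypotheses into causes.

The second route uses reachability. When every edge may be deleted, the causes are the edges on simple paths from the source to the target [14]. Recognizing those edges is NP-hard by the theorem of Fortune, Hopcroft and Wyllie on disjoint directed paths [9]. Khalil and Kimelfeld [12] argue in this way for the equivalent question of whether an edge has positive Shapley value. The argument is short to state, but its difficulty lies in the gadget construction of [9]. Related results for ontology-mediated queries can be found in [3, 6].

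Direct reductions from satisfiability are known for neighboring problems. Calautti et al. [5] give one for why-provenance in linear Datalog. Closest to ours is that of Thapa and Staab [15, Thm. 6], in which the candidate cause switches on a satisfaction test. Their program uses negation, so it does not yield the theorem for Datalog.

Our proof borrows two familiar ideas. One, which we recall from propositional abduction (cf. [8, 10]), is to let a contradictory choice of literals produce the observation by itself. The other is to view a choice of one literal per clause as a path, as is done for paths with forbidden pairs [11]. The simplification comes from making one tuple serve both as the choice of a literal and as the step to the next clause. The formula is then the database, and no intermediate problem is needed.

We obtain the following:

1. A self-contained proof of the theorem. Hardness holds for a linear, monadic program and without exogenous tuples (Theorem 1). The corresponding result for responsibility follows at once.
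2. A variant for the usual reachability program on acyclic graphs, with exogenous edges allowed. It does not use [9].
3. Short proofs of the correspondence in [2] between causes and abductive diagnoses. The NP-completeness of relevance for Datalog abduction becomes a corollary.
4. Direct many-one reductions for fixed conjunctive queries, for view-conditioned causality (with exogenous tuples) and for causality under one cyclic inclusion dependency.

Section 2 fixes the definitions. Section 3.1 contains the whole proof of the main theorem, which depends on nothing after it. Section 3.2 treats reachability, Section 4 abduction, and Section 5 views and constraints. Section 6 concludes.

## 2. Preliminaries

An *instance* is a finite set $D$ of ground atoms, called tuples. It is partitioned as $D=D^n\cup D^x$ into *endogenous* tuples, which may be deleted, and *exogenous* tuples, which may not.

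A *Boolean Datalog query* is a finite set $\Pi$ of positive, function-free Horn rules with a distinguished propositional atom $\mathit{ans}$. We write $D\models\Pi$ if $\mathit{ans}$ is derivable from $D$ by these rules. Such a query is *monotone*: adding tuples cannot make it false. A fixed program has polynomially many ground rules over $D$, so it can be evaluated in polynomial time by applying them until nothing new is derived [1]. All complexity statements below are *in data*, that is, for a fixed query and fixed constraints.

**Definition 1** [2, 13]. Let $\mathcal Q$ be a Boolean monotone query and $\tau\in D^n$.

(a) A set $\Gamma\subseteq D^n$ is a *contingency set* for $\tau$ if $D\setminus\Gamma\models\mathcal Q$ and $D\setminus(\Gamma\cup\{\tau\})\not\models\mathcal Q$. The tuple $\tau$ is an *actual cause* if it has a contingency set, and a *counterfactual cause* if $\emptyset$ is one.

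(b) The *responsibility* $\rho(\tau)$ is $1/(1+|\Gamma|)$ for a smallest contingency set $\Gamma$, and $0$ if there is none.

(c) The problem $\mathcal{CDP}(\mathcal Q)$ asks, given $D$ and $\tau$, whether $\tau$ is an actual cause. The problem $\mathcal{RDP}(\mathcal Q)$ asks, given also $r\in\{0,1,\frac12,\frac13,\dots\}$, whether $\rho(\tau)>r$. ∎

It is convenient to name the tuples that remain, $S=D\setminus(\Gamma\cup\{\tau\})$. Thus $\tau$ is an actual cause iff there is a set $S$ with

$$D^x\subseteq S\subseteq D\setminus\{\tau\},\qquad S\not\models\mathcal Q,\qquad S\cup\{\tau\}\models\mathcal Q .$$

We call such an $S$ a *witness* for $\tau$.

The only hardness result we use is Cook's theorem [7]: it is NP-complete to decide whether a propositional formula $\varphi=C_1\wedge\dots\wedge C_m$ is satisfiable, where each clause $C_i$ is a non-empty disjunction of literals. Throughout, $\varphi$ denotes such a formula.

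## 3. Complexity of Causality for Datalog Queries

### 3.1. Actual causes from satisfying assignments

We write $\varphi$ as a table with one tuple for each occurrence of a literal:

$$L_\varphi=\{L(i,i+1,p,+)\mid p \text{ is a literal of } C_i\}\ \cup\ \{L(i,i+1,p,-)\mid \neg p \text{ is a literal of } C_i\}.$$

Here $p$ ranges over the variables of $\varphi$. A set $S\subseteq L_\varphi$ *covers* if it contains an occurrence from every clause. It *clashes* if it contains some variable with both signs. Then

$$\varphi \text{ is satisfiable}\iff\text{some } S\subseteq L_\varphi \text{ covers and does not clash.}\tag{$*$}$$

Indeed, the true occurrences under a satisfying assignment form such a set. Conversely, the literals in a set that does not clash can all be made true.

Let $\Pi^\star$ be the following program, in which $1$, $+$ and $-$ are constants:

$$
\begin{aligned}
\mathit{Ok}(x)&\leftarrow \mathit{End}(x) &&(1)\\
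\mathit{Ok}(x)&\leftarrow L(x,y,v,b),\ \mathit{Ok}(y) &&(2)\\
\mathit{ans}&\leftarrow \mathit{Ok}(1) &&(3)\\
\mathit{ans}&\leftarrow L(x,y,v,+),\ L(x',y',v,-) &&(4)
\end{aligned}
$$

**Theorem 1.** For every Boolean Datalog query $\Pi$, $\mathcal{CDP}(\Pi)$ is in NP. The problem $\mathcal{CDP}(\Pi^\star)$ is NP-hard under many-one reductions, even when all tuples are endogenous.

**Proof:** *Membership:* Guess a witness and check it by evaluating $\Pi$ twice.

*Hardness:* Given $\varphi$, let $\tau=\mathit{End}(m+1)$ and $D=D^n=L_\varphi\cup\{\tau\}$. This takes polynomial time. Consider any $S\subseteq L_\varphi$.

Without $\tau$, no $\mathit{Ok}$-atom is derivable, so only rule (4) can apply. Hence

$$S\models\Pi^\star\iff S\text{ clashes}.$$

With $\tau$, rule (1) gives $\mathit{Ok}(m+1)$. For $1\le i\le m$, the atom $\mathit{Ok}(i)$ is derivable exactly when $\mathit{Ok}(i+1)$ is derivable and $S$ contains an occurrence from $C_i$. Hence

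$$S\cup\{\tau\}\models\Pi^\star\iff S\text{ clashes or covers}.$$

The witnesses for $\tau$ are therefore exactly the sets that cover and do not clash. By $(*)$, $\tau$ is an actual cause iff $\varphi$ is satisfiable. ∎

Since $L_\varphi$ covers, the query is true in every instance $D$ that the reduction produces. The program is *linear* (each body has at most one derived atom) and *monadic* (derived predicates have at most one argument).

**Example 1.** For $\varphi=(p\vee q)\wedge\neg p$, the instance consists of

$$t_1=L(1,2,p,+),\quad t_2=L(1,2,q,+),\quad t_3=L(2,3,p,-),\quad \tau=\mathit{End}(3).$$

The only witness for $\tau$ is $\{t_2,t_3\}$, with contingency set $\{t_1\}$.

For the unsatisfiable formula $p\wedge\neg p$, the tuple $t_2$ is absent. Now $\tau$ still takes part in a derivation of $\mathit{ans}$, together with $t_1$ and $t_3$. But those two tuples already give $\mathit{ans}$ by rule (4), so $\tau$ is not a cause. ∎

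**Corollary 1** (cf. [2, Prop. 9]). $\mathcal{RDP}(\Pi)$ is in NP for every Boolean Datalog query $\Pi$, and NP-hard for $\Pi^\star$.

**Proof:** For membership, guess and check a contingency set $\Gamma$ with $1/(1+|\Gamma|)>r$. For hardness, take $r=0$ and apply Theorem 1. ∎

### 3.2. Causality for reachability

With exogenous tuples, the work of rule (4) can be moved into the data. Let $\Pi^{tc}$ be the usual program for reachability between two constants $s$ and $t$:

$$P(x,y)\leftarrow E(x,y),\qquad P(x,y)\leftarrow P(x,z),E(z,y),\qquad \mathit{ans}\leftarrow P(s,t).$$

**Proposition 1.** When exogenous edges are allowed, $\mathcal{CDP}(\Pi^{tc})$ is NP-hard even on acyclic graphs.

**Proof:** Let $p_1,\dots,p_k$ be the variables of $\varphi$. Arrange disjoint layers of vertices from left to right:

$$\{s\},\ \{p_1,\neg p_1\},\dots,\{p_k,\neg p_k\},\ \{u\},\ \{u'\},\ C_1,\dots,C_m,\ \{t\}.$$

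Layer $C_i$ has its own vertex for each literal of that clause. Put an endogenous edge from every vertex to every vertex of the next layer, and let $\tau=E(u,u')$. Add an exogenous edge, a *shortcut*, from each literal left of $u$ to every occurrence of its complement right of $u'$. All edges point to the right, so the graph is acyclic.

Given a satisfying assignment, choose a path through all the layers that visits only true literals. Let $S$ consist of its edges other than $\tau$, together with all shortcuts. In $S$, the vertex $s$ reaches only the part of the path up to $u$ and, through shortcuts, occurrences of false literals. Neither $u$ nor those occurrences have outgoing edges in $S$. So $S$ is a witness.

Conversely, let $S$ be a witness, and take a path from $s$ to $t$ in $S\cup\{\tau\}$. It must use $\tau$, so it uses no shortcut and visits every layer. Its left half defines a truth assignment. If its right half visited a false literal, a shortcut would join the two halves and give a path from $s$ to $t$ within $S$. So the assignment satisfies every clause. ∎

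As observed in [12], the route through [9] does not apply to acyclic graphs, where one can test in polynomial time whether an edge lies on a simple path from $s$ to $t$.

## 4. Causality and Abduction

In [2], hardness passes from abduction to causality. We can now pass it in the other direction.

A *Datalog abduction problem* $\langle\Pi,E,\mathit{Hyp},\mathit{Obs}\rangle$ consists of a program, two finite sets of ground atoms, and a conjunction of ground atoms. Say that $\Delta\subseteq\mathit{Hyp}$ *suffices* if $\Pi\cup E\cup\Delta$ entails $\mathit{Obs}$. As in [2], $\mathit{Hyp}$ itself is assumed to suffice.

**Definition 2** [2].

(a) A *diagnosis* is a subset-minimal set that suffices. A hypothesis is *relevant* if it lies in some diagnosis, and *necessary* if it lies in all of them.

(b) A *necessary-hypothesis set* is a subset-minimal $N\subseteq\mathit{Hyp}$ such that $\mathit{Hyp}\setminus N$ does not suffice. The *necessity-degree* $\eta(h)$ is $1/|N|$ for a smallest such set $N$ containing $h$, and $0$ if there is none. ∎

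Hypotheses that belong to $E$ lie in no diagnosis, so we assume $E\cap\mathit{Hyp}=\emptyset$. The associated causality setting has $D^x=E$, $D^n=\mathit{Hyp}$, and the query $\Pi\cup\{\mathit{ans}\leftarrow\mathit{Obs}\}$, with $\mathit{ans}$ fresh. Conversely, an instance in which a Boolean Datalog query is true gives an abduction problem, with the answer atom as the observation.

The next result is [2, Props. 3–5]. The minimality argument is standard (cf. [14, Thm. 2]).

**Proposition 2.** For every $h\in\mathit{Hyp}$:

(a) $h$ is necessary iff it is a counterfactual cause;

(b) $h$ is relevant iff it is an actual cause;

(c) $\eta(h)=\rho(h)$.

**Proof:** By monotonicity, a set suffices iff it contains a diagnosis. Likewise, $\mathit{Hyp}\setminus X$ fails to suffice iff $X$ contains a necessary-hypothesis set.

(a) The set $\mathit{Hyp}\setminus\{h\}$ fails to suffice iff no diagnosis avoids $h$.

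(b) If $h$ lies in a diagnosis $\Delta$, then $E\cup(\Delta\setminus\{h\})$ is a witness. If $E\cup\Delta$ is a witness, with $\Delta\subseteq\mathit{Hyp}$, then $\Delta\cup\{h\}$ contains a diagnosis and $\Delta$ does not. That diagnosis contains $h$.

(c) If $h$ lies in a necessary-hypothesis set $N$, then $N\setminus\{h\}$ is a contingency set, by minimality. If $\Gamma$ is a contingency set, then $\Gamma\cup\{h\}$ contains a necessary-hypothesis set $N$ and $\Gamma$ does not. So $h\in N$ and $|N|\le 1+|\Gamma|$. ∎

**Corollary 2** (cf. [2, Prop. 2]). Deciding relevance is in NP for every fixed Datalog program, and NP-hard for $\Pi^\star$, even with $E=\emptyset$.

**Proof:** By Proposition 2(b), a witness certifies relevance, and it can be checked in polynomial time. For hardness, apply Proposition 2(b) to $\langle\Pi^\star,\emptyset,D,\mathit{ans}\rangle$ and $\tau$, with $D$ and $\tau$ as in Theorem 1. ∎

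## 5. Causality under View Conditions and Integrity Constraints

In $\Pi^\star$, a conjunctive query detects clashes, and recursion serves only to check that every clause is covered. A view condition or an inclusion dependency can perform that check instead. For fixed conjunctive queries and first-order constraints, the problems in this section are in NP: guess a witness, together with the tuple if it is not given, and check the conditions. So we prove only hardness.

### 5.1. View-conditioned causality

Let $\bar a$ belong to the set $\mathcal Q(D)$ of answers to $\mathcal Q$. A tuple $\tau\in D^n$ is a *view-conditioned cause* (vc-cause) for $\bar a$ if it has a witness $S$ for the Boolean query $\mathcal Q(\bar a)$ such that $\mathcal Q(S)=\mathcal Q(D)\setminus\{\bar a\}$. Its *vc-responsibility* is defined as before, using only these witnesses.

**Proposition 3** (cf. [2, Props. 17–19]). Let $\mathcal Q(z)$ be $\exists x\exists y\,(A(x)\wedge A(y)\wedge K(x,y,z))$, and allow exogenous tuples. Deciding each of the following is NP-hard under many-one reductions:

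(a) whether a given answer has a vc-cause;

(b) whether a given tuple is a vc-cause for a given answer;

(c) whether the vc-responsibility of that tuple exceeds a given threshold.

**Proof:** The endogenous tuples are $A(p)$ and $A(\neg p)$ for each variable $p$ of $\varphi$, and $\tau=A(c)$ for a new constant $c$. The exogenous tuples are $K(\ell,\ell,i)$ for each literal $\ell$ of $C_i$, $K(p,\neg p,0)$ for each variable $p$, and $K(c,c,0)$. Then $\mathcal Q(D)=\{0,1,\dots,m\}$, and we ask about the answer $0$.

Let $D^x\subseteq S\subseteq D$. We have $\mathcal Q(S)=\{1,\dots,m\}$ iff $\tau\notin S$ and the literals $\ell$ with $A(\ell)\in S$ meet every clause and include no complementary pair. So, if $0$ has any vc-cause, $\varphi$ is satisfiable. If $\varphi$ is satisfiable, such an $S$ exists, and adding $\tau$ restores the answer $0$. Then $\tau$ is a vc-cause. This proves (a) and (b). For (c), use the threshold $0$. ∎

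Representing clauses by answers that must survive goes back to Buneman, Khanna and Tan [4]. The proofs in [2] quote their hardness result, and obtain (b) and (c) by way of a Turing reduction.

### 5.2. Causality under an inclusion dependency

Suppose that $D$ satisfies a constraint $\psi$. A tuple $\tau\in D^n$ is an *actual cause under* $\psi$ if it has a witness $S$ such that both $S$ and $S\cup\{\tau\}$ satisfy $\psi$.

Let $\mathcal Q$ be the Boolean conjunctive query given by rule (4), and let $\psi$ be the following inclusion dependency from $L$ to itself:

$$\forall x\,y\,v\,b\ \big(L(x,y,v,b)\rightarrow\exists z\,v'\,b'\ L(y,z,v',b')\big).$$

**Proposition 4** (cf. [2, Prop. 22]). Deciding whether a tuple is an actual cause for $\mathcal Q$ under $\psi$ is NP-hard under many-one reductions, even when all tuples are endogenous.

**Proof:** Take a new variable $w$. Let $\sigma=L(m+1,1,w,+)$, $\tau=L(m+1,1,w,-)$, and $D=D^n=L_\varphi\cup\{\sigma,\tau\}$. The first two columns now trace the cycle $1\to2\to\dots\to m+1\to1$. So a non-empty subset of $D$ satisfies $\psi$ iff all of $1,\dots,m+1$ occur in its first column. In particular, $D$ satisfies $\psi$.

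If $S_0\subseteq L_\varphi$ covers and does not clash, then $S_0\cup\{\sigma\}$ is a witness for $\tau$, and it satisfies $\psi$ with or without $\tau$.

Conversely, a witness $S$ is non-empty, because $\tau$ alone does not make $\mathcal Q$ true. If $S$ satisfies $\psi$, then $S\cap L_\varphi$ therefore covers. It does not clash, since $S\not\models\mathcal Q$. Now apply $(*)$. ∎

## 6. Discussion and Conclusions

A witness must make the query true with the candidate tuple and false without it. The first requirement forces every clause to be covered. The second forbids contradictory literals, and so supplies the negation that Datalog lacks. The proof of Theorem 1 consists of these two observations. It needs neither the hardness of Horn abduction nor that of disjoint paths, and it makes no use of minimal sets.

The reduction also bears on the tractable case in [2, Prop. 8]. That statement concerns instances whose exogenous part has bounded tree-width, and *guarded* programs, in which every rule body has an atom containing all of its variables. The program $\Pi^\star$ becomes guarded in this sense if rule (4) is replaced by

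$$\mathit{Pos}(v)\leftarrow L(x,y,v,+),\qquad \mathit{Neg}(v)\leftarrow L(x,y,v,-),\qquad \mathit{ans}\leftarrow\mathit{Pos}(v),\mathit{Neg}(v).$$

Our instances have $D^x=\emptyset$. So, unless P = NP, a tree-width bound on the exogenous tuples alone does not give tractability for such programs. This remark concerns only the formulation in [2]. We have not treated the tree-width theorem quoted there from earlier work, or the results of [2] on delete-propagation.
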